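# The Price of the Last Equivalence Query for Fully-Ordered Lattice Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisman and Saadon learn minimal fully-ordered lattice automata (FOLAs) from value queries and equivalence queries. In black-box applications an equivalence query has to be replaced by tests, under a bound on the number of states of the target. For a minimal $n$-state DFA over $s\ge2$ letters, $O(n^2s^{r+1})$ tests suffice against targets with $r$ extra states. We show that a FOLA over three values can require $s^{n+r-1}$ tests, which is exponential even for $r=0$. We then determine the optimal number of tests for every series computed by a FOLA and every $r$, up to a factor polynomial in $n$, $r$ and $s$. The answer is a count of nearly simple paths, and it is NP-hard to approximate even within an exponential factor. The exponential cost is also typical. Consider the random FOLAs of Fisman and Saadon's experiments, with $N$ states and a fixed top value $K\ge3$. With high probability they are learned from polynomially many value queries and one equivalence query. With probability at least $1-(K-1)^{-2}-o(1)$, replacing that query takes $2^{\Theta(N)}$ value queries, even if the size of the minimal FOLA is known.

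## 1 Introduction

Model learning builds an automaton for a black-box system by experimenting with it. Algorithms in the style of $\mathbf L^*$ [1] use two kinds of queries. A *value query* (VQ) asks for the output on one word, and is answered by running the system. An *equivalence query* (EQ) asks whether a conjectured automaton is correct, and the system cannot answer it. The standard remedy is to assume that the system has at most $m$ states and to run an *$m$-complete test suite*: a set of words on which every such system either exposes an error or is equivalent to the conjecture. Vasilevskii [17] and Chow [3] showed that a minimal $n$-state machine over $s$ letters has such a suite with $O(n^2s^{m-n+1})$ words. Thus, when the bound is accurate, the last EQ of $\mathbf L^*$ costs polynomially many VQs.

Lattice automata [12] assign to each word a value from a lattice. In a *fully-ordered lattice automaton* (FOLA), the transitions and states carry values from $\{0,\dots,k\}$. A word receives the minimum of the transition values along its run and the value of the last state. Halamish and Kupferman [7] minimize FOLAs in polynomial time. Fisman and Saadon [4] describe a canonical minimal FOLA and give an algorithm, $\mathbf{FOL}^*$, that learns it. On random targets $\mathbf{FOL}^*$ asks fewer queries than $\mathbf L^*$, which learns the larger *simple* FOLA (SFOLA), and its number of EQs falls as the lattice grows.

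In this work we ask what it costs to bring the number of EQs down to zero. Let $\tau_m(f)$ be the least size of an $m$-complete suite for a series $f$ whose minimal FOLA has $n$ states. Let $r=m-n$ and $s\ge2$. The Vasilevskii–Chow bound fails once the lattice has three values: the worst case of $\tau_m(f)$ lies between $s^{m-1}$ and $10n^2s^m$. The reason is that a state which produces only low values has room to spare at the high values. A faulty system can use this room to build a combination lock without adding any state.

Our main result (Thm. 7) says that such locks are the only new obstacle. We define the *keys* of $f$, which are certain paths through its residuals, and give each a cost. If $\kappa_r(f)$ is the number of keys of cost at most $r$, then for every $f$ and $r$
$$\max\{s^{r-1},\ \kappa_r(f)/m^3\}\ \le\ \tau_m(f)\ \le\ 4n^2s^{r+1}+2n\,\kappa_r(f).$$
Unless P = NP, no efficiently computable quantity can replace this count. For every $\varepsilon>0$, with three letters and three values, it is NP-hard to distinguish $\tau_n(f)\le2^{n^\varepsilon}$ from $\tau_n(f)\ge2^{n/3}$ (Thm. 13).

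We then turn to the random FOLAs on which $\mathbf{FOL}^*$ was evaluated, with $N\to\infty$ states and a fixed top value $K\ge3$ (Thm. 14). Without EQs, the comparison between the two representations is reversed. An exact learner that is told the size of the minimal SFOLA needs, with high probability, only polynomially many VQs. Every exact learner that is told the size of the minimal FOLA instead needs $2^{\Omega(N)}$ VQs, with probability at least $1-(K-1)^{-2}-o(1)$.

Combination locks go back to Moore [13], and locks made of extra states give the factor $s^r$ in Vasilevskii's lower bound [17]. In learning theory, $\tau_m(f)$ is the size of a smallest teaching set [6]. Our cost resembles the state counting used for partial specifications [14]. There, long tests come from states that cannot be distinguished, whereas the states of a minimal FOLA are all distinguished by $2n$ words. Kocsis and Rot [10] and Kocsis, Koenders, Moerman and Rot [9] extend the Vasilevskii–Chow method to weighted and other effectful automata. Their general completeness theorems, like that of Vaandrager and Melse [16], concern systems whose states are covered by a prescribed set of words. We bound only the number of states. We know of no earlier superpolynomial lower bound for testing FOLAs without extra states, and of no earlier instance-wise or average-case bound.

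Sec. 3 characterizes the size of complete suites, Sec. 4 treats the complexity of computing it, and Sec. 5 treats random FOLAs. Sec. 6 concludes. Two probabilistic lemmas are proved in App. A.

## 2 Preliminaries

**Words and Formal Series.** The alphabet $\Sigma$ has $s\ge2$ letters, and $\mathcal L=\{0,\dots,k\}$ with $k\ge1$. We write $\wedge$ for minimum, $x_i$ for the $i$-th letter of $x$, and $x[..i]$ for its prefix of length $i$. A *series* is a map $f:\Sigma^*\to\mathcal L$. Its *residuals* are the series $f_u(v)=f(uv)$. Following [4], the *potential* $\mathit{pot}(g)$ of a series $g$ is its largest value. Note that $\mathit{pot}(f_{uv})\le \mathit{pot}(f_u)$.

We write $g\preceq h$ if $g=h\wedge t$ for some $t\in\mathcal L$. This is a partial order. If $g\prec h$, then $g=h\wedge \mathit{pot}(g)$ and $\mathit{pot}(g)<\mathit{pot}(h)$. Two comparable series $g,h$ of potential at least $l$ satisfy $g\wedge l=h\wedge l$.

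**Lattice Automata.** A FOLA $\mathcal B$ has a finite state set $Q$, an initial state $q_0$, transitions $\delta:Q\times\Sigma\to Q$, transition values $\eta:Q\times\Sigma\to\mathcal L$, and state values $F:Q\to\mathcal L$. Let $q(u)$ be the state reached on $u$. Let $t(u)$ be the least transition value on this run, with $t(\epsilon)=k$. Then $[\![\mathcal B]\!](u)=t(u)\wedge F(q(u))$. If $\mathcal B_q$ is the series computed from $q$, then
$$[\![\mathcal B]\!]_u=t(u)\wedge\mathcal B_{q(u)}.$$
An SFOLA is a FOLA whose transition values all equal $k$.

Throughout, $f$ is computed by some FOLA, so it has finitely many residuals. Their number $n_s$ is the number of states of its minimal SFOLA. Let $M$ be the set of $\preceq$-maximal residuals, let $M_l$ consist of those of potential exactly $l$, and call $n=|M|$ the *size* of $f$. We have $f\in M$, because no residual has a larger potential. For each $g\in M$ fix a word $a_g$ with $f_{a_g}=g$, taking $a_f=\epsilon$. Let $P$ be the set of these words.

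**Test Suites.** For $m\ge n$, a set $T\subseteq\Sigma^*$ is *$m$-complete* for $f$ if every FOLA over $\mathcal L$ with at most $m$ states that agrees with $f$ on $T$ computes $f$. The least size of such a set is $\tau_m(f)$.

## 3 A Characterization of Complete Test Suites for FOLAs

### 3.1 No polynomial test suite

**Example 1.** Let $k\ge2$ and $m\ge n$. Let $f(w)=1$ if $|w|\equiv m-1\pmod n$, and $f(w)=0$ otherwise. This series has size $n$.

It is computed by the following FOLA on the states $0,\dots,m-1$. Every letter leads from $i$ to $i+1$ for $i<m-1$, and from $m-1$ to $m-n$. All transition values are $1$. The states congruent to $m-1$ modulo $n$ have value $1$, and the others have value $0$.

Pick a word $x$ of length $m-1$. Raise to $2$ the values of the transitions on its run and the value of state $m-1$. The new FOLA differs from $f$ on $x$ alone. Hence $\tau_m(f)\ge s^{m-1}$.

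### 3.2 Maximal residuals

The maximal residuals correspond to the representatives of [4]. The next three claims give, in the form we need, the description of minimal FOLAs in [4,7].

**Claim 2.** *Suppose that each state $p$ of $\mathcal B$ is labelled by a series $\lambda(p)$ such that*
$$F(p)=\lambda(p)(\epsilon),\qquad \lambda(p)_\sigma=\eta(p,\sigma)\wedge\lambda(\delta(p,\sigma))\quad\text{for all }\sigma\in\Sigma.$$
*Then $\mathcal B_p=\lambda(p)$ for every $p$.*

*Proof.* The series $\mathcal B_p$ satisfy the same equations. Use induction on the length of the input. □

Let $\mathcal A_f$ have state set $M$ and initial state $f$. Put $F(g)=g(\epsilon)$ and $\eta(g,\sigma)=\mathit{pot}(g_\sigma)$, and let $\delta(g,\sigma)$ be any maximal residual above $g_\sigma$. By Clm. 2, $\mathcal A_f$ computes $f$.

**Claim 3.** *There is a set $W$ of at most $2n$ words, containing $\epsilon$, on which every series $g\wedge t$ with $g\in M$ and $t\in\mathcal L$ attains its potential, and on which any two distinct series of this form differ.*

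*Proof.* Take $\epsilon$ and, for each $g\in M$, a word on which $g$ attains its potential. This word serves every $g\wedge t$ as well.

Next split $M$ recursively. Given a part with at least two members, take the least $l$ for which the series $g\wedge l$, with $g$ in the part, are not all equal. Add a word $z$ on which they differ, and split the part according to whether $g(z)\ge l$. This adds at most $n-1$ words. If $g$ and $h$ are separated at this step, then $g\wedge t=h\wedge t$ for $t<l$, and $z$ distinguishes $g\wedge t$ from $h\wedge t$ for $t\ge l$.

Two series of the given form that agree on $W$ have the same potential $t$. They can thus be written as $g\wedge t$ and $h\wedge t$, and so they are equal. □

We fix such a set $W$. In a FOLA $\mathcal B$, we call the states $q(a_g)$, for $g\in M$, *basic*.

**Claim 4.** *Let $U\supseteq P$, and let $\mathcal B$ agree with $f$ on $UW$. For $u,v\in U$:*

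1. *$t(u)\ge \mathit{pot}(f_u)$;*
2. *if $q(u)=q(v)$, then $f_u$ and $f_v$ are comparable.*

*In particular, the $n$ basic states are distinct, and $\mathcal A_f$ is a minimal FOLA for $f$.*

*Proof.* Item 1 holds because $f_u$ attains its potential on $W$. For item 2, assume $t(u)\le t(v)$. On $W$ we have $f_u=t(u)\wedge\mathcal B_{q(u)}=t(u)\wedge f_v$. By Clm. 3, $f_u=t(u)\wedge f_v$ everywhere. Finally, distinct maximal residuals are incomparable. □

### 3.3 Defining the keys

A lock that raises the value $l$ to $l+1$ can pass once through each state of $M_l$ for free. Every other step needs an extra state. The lock must also end where the raised value can be seen. It may end in a state of value $l$, or it may lead into a state of higher potential. The following definition records these conditions.

**Definition 5 (Keys).** Let $l<k$. An *entry* at level $l$ is one of the following:

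- a pair $e=(g,\sigma)\in M\times\Sigma$ with $\mathit{pot}(g)>l$, for which we put $a_e=a_g\sigma$;
- the symbol $e=\mathit{init}$, allowed only if $\mathit{pot}(f)=l$, for which we put $a_e=\epsilon$.

For a word $x$ of length $j$, the *trace* of $(l,e,x)$ is the sequence $h_i=f_{a_e\,x[..i]}$, $0\le i\le j$. The triple is a *key* if $\mathit{pot}(h_j)=l$ and either

- **(K1)** $h_j$ is maximal and $h_j(\epsilon)=l$, or
- **(K2)** $h_j$ is not maximal.

Let $\nu$ be the number of distinct members of $M_l$ in the trace. The *cost* of the key is $j+1-\nu$ in case (K1), and $j-\nu$ in case (K2). The number of keys of cost at most $r$ is $\kappa_r(f)$.

This number does not depend on the choice of the words $a_g$.

**Example 6.** Let $k=1$ and $f\ne0$. Then $M_0$ is empty and each key costs $|x|$, so $\kappa_r(f)\le2ns^{r+1}$. This is the classical situation.

Now let $k=2$, and let $f(w)$ be $1$ if $n$ divides $|w|$ and $0$ otherwise. The keys are the triples $(1,\mathit{init},x)$ where $n$ divides $|x|$. Hence $\kappa_0(f)=1$ and $\kappa_1(f)=1+s^n$. By the next theorem, one extra state takes the cost of testing this series from polynomial to exponential.

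### 3.4 The correspondence between keys and tests

**Theorem 7.** *Let $f$ have size $n$, let $r\ge0$, and let $m=n+r$. Then*
$$\max\{s^{r-1},\ \kappa_r(f)/m^3\}\ \le\ \tau_m(f)\ \le\ 4n^2s^{r+1}+2n\,\kappa_r(f).$$

We begin with the upper bound. The classical suite $P\Sigma^{\le r+1}W$ still does half of the job: it detects every system that gives some word too low a value.

**Lemma 8.** *Let $\mathcal B$ have at most $n+r$ states and agree with $f$ on $P\Sigma^{\le r+1}W$. If $\mathit{pot}(f_w)\ge l$, then $t(w)\ge l$, and there is a word $v=a_gy$ with $g\in M$ such that*

1. *$q(v)=q(w)$ and $f_v\wedge l=f_w\wedge l$;*
2. *the states $q(a_g\,y[..i])$, $1\le i\le|y|$, are distinct and not basic.*

*Moreover, $[\![\mathcal B]\!]\ge f$ pointwise.*

*Proof.* Any such $v$ has $|y|\le r$, since there are at most $r$ non-basic states. All its prefixes have residuals of potential at least $l$.

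We use induction on $w$. For $w=\epsilon$ take $v=\epsilon$. Let $\mathit{pot}(f_{w\sigma})\ge l$, and let $v=a_gy$ serve $w$. Then $f_{v\sigma}\wedge l=f_{w\sigma}\wedge l$, so $\mathit{pot}(f_{v\sigma})\ge l$. Clm. 4 gives $t(v\sigma)\ge l$. Hence $\eta(q(w),\sigma)\ge l$ and $t(w\sigma)\ge l$. There are three cases.

- The state $q(v\sigma)$ is a basic state $q(a_h)$. Clm. 4 and the maximality of $h$ give $f_{v\sigma}\preceq h$, so $a_h$ serves $w\sigma$.
- It equals $q(a_g\,y[..i])$ for some $i\ge1$. The two residuals are comparable and have potential at least $l$, so $a_g\,y[..i]$ serves $w\sigma$.
- Otherwise $v\sigma$ serves $w\sigma$.

For the last assertion take $l=f(w)$. Then $[\![\mathcal B]\!](v)=f(v)\ge l$, so $F(q(w))\ge l$. Together with $t(w)\ge l$ this gives $[\![\mathcal B]\!](w)\ge l$. □

The keys detect all remaining faults.

**Lemma 9.** *Let $\mathcal B$ be as in Lemma 8, with $[\![\mathcal B]\!]\ne f$. Then $\mathcal B$ disagrees with $f$ on a word of $a_exW$, for some key $(l,e,x)$ of cost at most $r$.*

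*Proof.* Write $b=[\![\mathcal B]\!]$. By Lemma 8, $b\ge f$. Choose $w$ with $b(w)>f(w)$ and with $l=f(w)$ as small as possible. Then $l<k$ and
$$b\wedge l=f\wedge l.\tag{1}$$

Call a state *high* if it is $q(u)$ for some $u$ with $\mathit{pot}(f_u)>l$. By Lemma 8 at level $l+1$, a high state $q$ is reached by some $v\in P\Sigma^{\le r}$ with $\mathit{pot}(f_v)>l$ and $t(v)>l$. Agreement on $vW$ and (1) give
$$\mathcal B_q(z)>l\ \text{ for some }z\in W,\qquad \mathcal B_q\wedge l=f_v\wedge l\prec f_v.\tag{2}$$

*The beginning of the key.* If $\mathit{pot}(f)=l$, put $u_0=\epsilon$ and $w'=w$. Otherwise let $u$ be the longest prefix of $w$ with $\mathit{pot}(f_u)>l$. Take the word $v=a_gy$ that Lemma 8 gives for $u$ at level $l+1$. If $u=w$, then $b(v)>l=f(v)$, although $v$ is a test. So $w=u\sigma w'$, and we put $u_0=v\sigma$. In both cases
$$t(u_0)>l,\qquad \mathit{pot}(f_{u_0})=l,\qquad \mathcal B_{q(u_0)}(w')>l.$$

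*The end of the key.* Let $x'$ be a shortest word that leads from $q(u_0)$, along transitions of value greater than $l$, to a state that is high or has value greater than $l$. The word $w'$ shows that one exists. The states $p_0,\dots,p_{|x'|}$ of this run are distinct, and only the last can be high. By (1),
$$f_{u_0\,x'[..i]}=\mathcal B_{p_i}\wedge l\quad\text{for all }i.\tag{3}$$
Each $\mathcal B_{p_i}$ has potential greater than $l$, using (2) if the last state is high. So all these residuals have potential $l$.

If the last state is high, then by (2) the residual $f_{u_0x'}$ is not maximal, and $b(u_0x'z)>l\ge f(u_0x'z)$ for some $z\in W$. Otherwise $b(u_0x')>l=f(u_0x')$.

Let $e=\mathit{init}$ if $\mathit{pot}(f)=l$. Otherwise let $e$ consist of $g$ and the first letter of $y\sigma$. Write $u_0x'=a_ex$. We have shown that $(l,e,x)$ is a key and that a test in $a_exW$ fails.

*The cost.* The positions of the trace correspond to the states in item 2 of Lemma 8, if there are any, followed by $p_0,\dots,p_{|x'|}$. The former states are high, distinct and not basic. Discard the last position if $p_{|x'|}$ is high. The key then has type (K2), whose cost does not count that position. The remaining positions carry distinct states, so at most $r$ of them carry non-basic states.

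Consider a remaining position with a basic state $p_i=q(a_h)$. This state is not high, so $\mathit{pot}(h)\le l$. By (1) and (3),
$$h=t(a_h)\wedge\mathcal B_{p_i}\wedge l\ \preceq\ f_{u_0\,x'[..i]}.$$
Since $h$ is maximal, equality holds and $h\in M_l$. Thus these positions contribute distinct members of $M_l$ to the trace, and the cost is at most $r$. □

For the lower bound we turn each key into a faulty FOLA.

**Lemma 10.** *To each key of cost at most $r$ one can assign a FOLA with at most $m=n+r$ states, its* mutant, *that does not compute $f$. The assignment can be made so that every word distinguishes $f$ from the mutants of at most $m^3$ keys.*

*Proof.* Let $(l,e,x)$ have trace $h_0,\dots,h_j$. Start from $\mathcal A_f$, with each state labelled by itself, and choose states $p_0,\dots,p_j$ as follows.

- If $h_i\in M_l$ and $h_i$ does not occur earlier in the trace, let $p_i$ be the state $h_i$.
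- If $i=j$ and the key has type (K2), let $p_j$ be a state of $\mathcal A_f$ strictly above $h_j$.
- Otherwise let $p_i$ be a new state labelled $h_i$. Its value, and its transitions into $M$, follow the rule that defines $\mathcal A_f$.

The number of new states equals the cost. The $p_i$ are distinct, so $j<m$. Call them *inner*, except for $p_j$ in case (K2).

Redirect each transition $(p_{i-1},x_i)$ to $p_i$. If $e=(g,\sigma)$, also redirect $(g,\sigma)$ to $p_0$; note that $g$ is not inner. If $e=\mathit{init}$, then $p_0$ is already the initial state. Give the redirected transition into $p_i$ the value $\max\{\mathit{pot}(h_i),l+1\}$ if $p_i$ is inner, and the value $l$ otherwise. The resulting FOLA $\mathcal B^\circ$ satisfies the equations of Clm. 2, so it computes $f$.

The *critical value* is $F(p_j)$ in case (K1), and the value of the redirected transition into $p_j$ in case (K2). It equals $l$. The mutant $\mathcal B$ is obtained by raising it to $l+1$. A word distinguishes $\mathcal B$ from $f$ exactly when its evaluation uses the critical value and all other values it uses exceed $l$. Such a word $w$ has $f(w)=l$.

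A transition that was not redirected enters a state of $M$, and its value is at most the potential of that state. Moreover, an inner state is initial only if it is $p_0$ and $e=\mathit{init}$. Tracing a run backwards therefore gives:

> (∗) A run from the initial state that reaches an inner state $p_i$ along values greater than $l$ has just read $\sigma\,x[..i]$ from the state $g$. If $e=\mathit{init}$, it has read exactly $x[..i]$.

*The mutant is faulty.* If $e=\mathit{init}$, then all residuals of potential $l$ are maximal. So the key has type (K1), and $x$ distinguishes $\mathcal B$ from $f$.

Let $e=(g,\sigma)$. The run of $\mathcal B^\circ$ on $a_g$ has values at least $\mathit{pot}(g)>l$, and by maximality it ends in a state labelled $g$. This is either the state $g$ or a new state. By (∗), some prefix $u$ of $a_g$ reaches the state $g$. In case (K1), the word $u\sigma x$ distinguishes $\mathcal B$ from $f$. In case (K2), so does $u\sigma xz$, for any $z$ on which the label of $p_j$ exceeds $l$.

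*A word detects few mutants.* Let $w$ distinguish $\mathcal B$ from $f$. Then $w$ determines $l=f(w)$. If $\mathit{pot}(f)=l$, then $e=\mathit{init}$ and $x=w$.

Otherwise apply (∗) at the first use of the critical value. This gives a prefix $u\sigma x$ of $w$ such that $u$ reaches $g$ in $\mathcal B^\circ$ along values greater than $l$. Thus $f_u=g\wedge t$ for some $t>l$. Let $i_0$ be the first index with $\mathit{pot}(h_{i_0})=l$. Then $u\sigma\,x[..i_0]$ is the shortest prefix of $w$ whose residual has potential $l$, so it is determined by $w$. Hence $w$, $g$, $i_0$ and $j$ determine the key. There are at most $nm^2\le m^3$ choices for $(g,i_0,j)$. □

*Proof of Thm. 7.* By Lemma 9, the set $P\Sigma^{\le r+1}W$ together with the sets $a_exW$, over all keys of cost at most $r$, is $m$-complete. Since $|P|=n$, $|W|\le2n$ and $|\Sigma^{\le r+1}|\le2s^{r+1}$, the upper bound follows.

A complete suite detects every mutant, so Lemma 10 gives $\tau_m(f)\ge\kappa_r(f)/m^3$.

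The empty suite is never complete, which gives the bound $s^{r-1}$ for $r=0$. For $r\ge1$, let $|x|=r-1$. Add to $\mathcal A_f$ new states labelled $f_{x[..i]}$, $0\le i<r$, following the rule of $\mathcal A_f$. Link them along $x$ by transitions of value $k$, and make the first one initial. This FOLA computes $f$. Changing the value of the last new state changes the series on $x$ alone. So a complete suite contains all $s^{r-1}$ such words. □

**Corollary 11.** *For $k\ge2$ and $m\ge n$, the maximum of $\tau_m(f)$ over the series of size $n$ lies between $s^{m-1}$ and $10n^2s^m$.*

*Proof.* The lower bound is Example 1. A key of cost at most $r$ is determined by $e$ and $x$, and it has $|x|<m$. So $\kappa_r(f)\le2(ns+1)s^{m-1}\le3ns^m$. Apply Thm. 7. □

The lower bound survives adaptivity, randomization, and exact knowledge of the size.

**Corollary 12.** *Suppose that a learner asks only VQs and identifies every series of size exactly $n$ with probability at least $2/3$. On a series $f$ of size $n$, its expected number of queries is at least*
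$$\frac13\Big(\frac{\kappa_0(f)}{n^3}-2n^2(s+1)\Big).$$

*Proof.* Among the keys of cost $0$, discard those whose mutants are detected by $PW$. Fewer than $2n^2(s+1)\cdot n^3$ keys are discarded. By Clm. 4, the remaining mutants compute series of size exactly $n$.

Fix one of them. With the same random choices, the learner behaves identically on it and on $f$ until it asks a word that distinguishes them. It outputs $f$ with probability at least $2/3$ on $f$, and at most $1/3$ on the mutant. So on $f$ it asks such a word with probability at least $1/3$. Sum over the remaining keys and use Lemma 10. □

## 4 Computing the Number of Tests

For a DFA, the optimal number of tests without extra states is always polynomial. For a FOLA, even its rough order of magnitude is hard to compute.

We use the theorem of Fortune, Hopcroft and Wyllie [5] that the following problem is NP-complete. Given a digraph and distinct vertices $\alpha_1,\beta_1,\alpha_2,\beta_2$, are there vertex-disjoint paths from $\alpha_1$ to $\beta_1$ and from $\alpha_2$ to $\beta_2$? Amplifying a path count by a chain of binary choices is a device from [8].

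**Theorem 13.** *Let $s=3$, $k=2$ and $0<\varepsilon<1$. Given a minimal FOLA with $n$ states for a series $f$, it is NP-hard to distinguish $\tau_n(f)\le2^{n^\varepsilon}$ from $\tau_n(f)\ge2^{n/3}$.*

*Proof.* Delete the edges leaving $\beta_1$, and reduce all out-degrees to at most two by inserting binary trees. Add a new path of length $D$ from $\beta_1$ to $\alpha_2$, with every edge doubled. If $\beta_1$ or $\beta_2$ is unreachable from $\alpha_1$, the answer is no. Otherwise delete all unreachable vertices.

Let the resulting graph $G$ have vertices $v_1,\dots,v_\mu$, of which $\nu=\mu-D+1$ are not interior to the new path. If the disjoint paths exist, $G$ has at least $2^D$ simple paths from $\alpha_1$ to $\beta_2$. Otherwise no such simple path uses the new path, and there are at most $2^\nu$ of them.

Label the edges leaving each vertex by $a$ and $b$, using self-loops for missing edges. Add states $d_1,\dots,d_\mu$, and put $d_0=\alpha_1$. For $i\ge1$, a third letter $\#$ leads from $v_i$ to $d_i$ and from $d_i$ to $d_{i-1}$. All these transitions have value $1$. At $d_1,\dots,d_\mu$ the letters $a,b$ are self-loops of value $0$. The initial state is $\alpha_1$. The state $\beta_2$ has value $1$, and all others have value $0$.

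Every state is reachable along values $1$ and computes a series of potential $1$. These series are distinct. Indeed, a state is a vertex of $G$ exactly when its series is positive on some word beginning with $a$. Also, the least $j\ge1$ for which $\#^j$ leads to a vertex of $G$ is $i+1$ from $v_i$, and $i$ from $d_i$. So the FOLA is minimal, with $n=2\mu$.

There are at most $3n$ keys of cost $0$ at level $0$. At level $1$, the keys of cost $0$ are the simple paths of value $1$ from $\alpha_1$ to $\beta_2$. Such a path cannot use $\#$, which would force it back to $\alpha_1$. So these keys are the simple paths of $G$ counted above.

By Thm. 7, $\tau_n(f)\ge2^D/n^3$ in the positive case, and $\tau_n(f)\le18n^2+2n\cdot2^\nu$ in the negative case. Take $D=\nu^C$ for an integer $C>1+1/\varepsilon$. This gives the stated gap for all large $\nu$, and instances with bounded $\nu$ can be solved directly. □

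## 5 Results on Random FOLAs

The experiments of [4] use the following *random FOLA*. It has $N$ states, the alphabet $\{a,b\}$ and the lattice $\{0,\dots,K\}$. The target of each transition is a uniformly random state. Each transition value and state value is uniform in $\{1,\dots,K\}$. All choices are independent.

We fix $K\ge3$ and let $N\to\infty$. Constants may depend on $K$, and *whp* means with probability $1-o(1)$. As before, $n$ and $n_s$ are the sizes of the minimal FOLA and the minimal SFOLA of the resulting series $f$.

**Theorem 14.** *For every $K\ge3$ there is $c>0$ such that the following hold.*

1. *Some learner that is told $N$ finds, whp, a minimal FOLA for $f$ using polynomially many VQs and a single EQ.*
2. *Some learner that is told $n_s$ and asks only VQs is correct on every target, and whp asks polynomially many queries on $f$.*
3. *With probability at least $1-(K-1)^{-2}-o(1)$, we have $2^{cN}\le\tau_n(f)\le10N^22^N$. On the same event, every learner as in Cor. 12 asks at least $2^{cN}$ queries on $f$ in expectation.*

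Items 2 and 3 concern learners that must also be correct on atypical targets. Item 1 shows that the difficulty lies in certifying $f$, since finding it is easy.

We first set up notation. For $2\le l\le K$, let $G_l$ be the graph of the transitions of value at least $l$. Each transition belongs to it with probability $p_l=(K-l+1)/K$. Paths are sequences of transitions.

Make $G_l$ a DFA with transition function $\delta_l$ by sending the missing transitions to a rejecting sink $\bot$. A state is *accepting* if its value is at least $l$. Let $L^l_q$ be the language accepted from $q$. The *$l$-cut* $\{z:f_u(z)\ge l\}$ of a residual equals $L^l_{q(u)}$ if $t(u)\ge l$, and is empty otherwise.

Put $\Lambda=\lceil6K\ln N\rceil$. We shall use the following observation twice:

> (†) Fix $G_l$ and a forest with $j$ edges on $Q\cup\{\bot\}$. The probability that the two ends of every forest edge agree on acceptance is at most $(1-1/K)^j$.

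To see this, root each tree, at $\bot$ if possible, and reveal the state values from the roots outwards.

The next lemma is the argument of Trakhtenbrot and Barzdin [15], applied to each cut.

**Lemma 15.** *Whp, any two distinct residuals of $f$ differ on a word of length at most $\Lambda$.*

*Proof.* Fix $l$, $G_l$ and $q,q'\in Q\cup\{\bot\}$. Let $\sim_i$ be the equivalence relation generated by the pairs $(\delta_l(q,x),\delta_l(q',x))$ with $|x|\le i$. If $L_q^l$ and $L_{q'}^l$ agree on $\Sigma^{\le\Lambda}$, then acceptance is constant on the classes of $\sim_\Lambda$.

Suppose that ${\sim_i}={\sim_{i+1}}$ for some $i<\Lambda$. Then this relation is preserved by the letters, so agreement on $\Sigma^{\le\Lambda}$ implies $L^l_q=L^l_{q'}$. Otherwise the classes of $\sim_\Lambda$ contain a forest with $\Lambda$ edges. By (†), agreement then has probability at most $N^{-6}$.

Take a union bound over $l,q,q'$. All values of $f$ are at least $1$, so distinct residuals have different $l$-cuts for some $l\ge2$. □

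For the lower bound we need many simple paths, and they must stay simple when states with equal languages are identified. Let $\omega=\lfloor\log_2\log_2N\rfloor$ and $d=A\omega$, where $A\ge2$ is a sufficiently large integer constant. Let $H$ be the set of states reached by words of length at most $d$. There are only polylogarithmically many such words. Hence whp they reach distinct states, and $H$ is a complete binary tree. Let $H_0$ be the set of states reached by words of length at most $\omega$.

**Lemma 16.** *For each $2\le l\le K$ there is a set $X$ of states, determined by the transitions and their values, such that whp the following hold.*

1. *$|X|\le\ln^5N$ and $X\cap H=\emptyset$.*
2. *Let $\pi$ be a simple path of $G_l$ that avoids $X$. The states that are followed on $\pi$ by at least $\Lambda$ edges have pairwise distinct languages $L^l_q$. For each such state $q$ and each $q'\in H_0\setminus\{q\}$, we also have $L^l_q\ne L^l_{q'}$.*

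**Lemma 17.** *There are constants $\beta,c'>0$ such that, with probability at least $1-(K-1)^{-2}-o(1)$, $H$ is a tree and some level $2\le l<K$ has the following properties.*

1. *Every word $w$ with $t(w)>l$ has length less than $\omega$.*
2. *For every set $X$ of at most $\ln^5N$ states that is disjoint from $H$, the graph $G_l$ has at least $2^{c'N}$ simple paths of length $d+\lfloor\beta N\rfloor$ from $q_0$ that avoid $X$ and do not visit $H$ after step $d$.*

Both lemmas are proved in App. A.

*Proof of Thm. 14.* Closing an $\mathbf L^*$ table with columns $\Sigma^{\le i}$ takes $O(n_s2^i)$ VQs, and $n_s\le KN$. If the columns separate all residuals, the closed table yields the minimal SFOLA of $f$.

For item 1, take $i=\Lambda$ and minimize the result as a FOLA [7]. By Lemma 15, whp the first EQ is answered positively.

For item 2, try $i=0,1,\dots$ until the closed table has $n_s$ distinct rows. At that point the columns separate all residuals, so the answer is always correct. Whp this happens for some $i\le\Lambda$.

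For item 3, the upper bound follows from Cor. 11 and $n\le N$. By Thm. 7 and Cor. 12, it remains to show that $\kappa_0(f)\ge2^{\Omega(N)}$ with the stated probability. Take the level $l$ of Lemma 17 and the paths that it gives for the set $X$ of Lemma 16.

*Ending at an accepting state.* These paths are determined independently of the state values. On each path, consider the $\Lambda$ states that are followed by at least $\Lambda$ and fewer than $2\Lambda$ edges. All of them reject with probability $o(1)$. By Markov's inequality, whp at least half of the paths have an accepting state among them. Cut each such path at that state.

A cut path comes from at most $2^{2\Lambda}=N^{O(1)}$ paths. So there are $2^{\Omega(N)}$ distinct cut paths.

*From paths to keys.* Let a cut path have states $z_0,\dots,z_j$ and label $u$, and put $h_i=f_{u[..i]}$. Each $h_i$ has potential at least $l$ and $l$-cut $L^l_{z_i}$. By Lemma 16, the $h_i$ are distinct. By item 1 of Lemma 17, $\mathit{pot}(h_i)=l$ for $i\ge\omega$. In particular $h_j(\epsilon)=l$.

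We claim that every $h_i$ of potential $l$ is maximal. Suppose that $h_i\prec f_w$. Then $t(w)>l$, so $|w|<\omega$ and $q(w)\in H_0$. The two residuals have the same $l$-cut, so Lemma 16 forces $q(w)=z_i$. Thus $z_i\in H$ and $i\le d$. Since $H$ is a tree, $w=u[..i]$, which contradicts $h_i\ne f_w$.

Let $i_0\le\omega$ be the first index with $\mathit{pot}(h_{i_0})=l$. If $i_0=0$, take $e=\mathit{init}$. Otherwise write $h_{i_0-1}=g\wedge t$ with $g\in M$ and $t>l$, and take $e=(g,\sigma)$ for $\sigma=u_{i_0}$. Since $g_\sigma\wedge t=h_{i_0}$ has potential $l<t$, we have $g_\sigma=h_{i_0}$.

In either case $h_{i_0},\dots,h_j$ is the trace of a key of type (K1) and cost $0$. This key determines $u$ except for its first $i_0\le\omega$ letters. So it comes from at most $2^{\omega+1}$ cut paths, and $\kappa_0(f)\ge2^{\Omega(N)}$. □

## 6 Conclusions

A minimal FOLA can be learned efficiently from VQs and EQs, but confirming it by tests may take exponentially many VQs, even when its size is known. We determined this cost for every series, up to a polynomial factor, and showed that it is typically exponential in the random model of [4]. By Lemma 8, the additional cost comes entirely from systems that give some word too high a value. An application that only needs the learned model to be a lower bound on the system can keep the classical test suite.

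## Appendix

### A Omitted Proofs

**Proof of Lemma 16.** For distinct states $q,q'$, consider the pairs $(\delta_l(q,x),\delta_l(q',x))$ whose components differ. Let $Z$ be the set of states, other than $\bot$, that occur in these pairs. Equal components stay equal, so $Z$ can be found by a search through unequal pairs. This search reveals only transitions leaving $Z$.

The unequal pairs form a graph on $Z\cup\{\bot\}$ in which no member of $Z$ is isolated. It therefore contains a forest with at least $|Z|/2$ edges. By (†), a pair with $|Z|\ge\Lambda$ has equal languages with probability at most $N^{-3}$. Hence, whp,
$$q\ne q'\ \text{ and }\ L^l_q=L^l_{q'}\quad\Longrightarrow\quad|Z|<\Lambda.\tag{4}$$

Let $E$ be the set of edges of $G_l$ that start in $Z$. The *surplus* of the pair is $|E|$ minus the number of states other than $q,q'$ that are entered by $E$. Call a pair with $|Z|<\Lambda$

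- *close* if some state is entered by two edges of $E$, and
- *tangled* if its surplus is at least $2$.

Let $X$ consist of the states that belong to a tangled pair or are close to a state of $H_0$.

*Item 2.* Let $q\ne q'$ have equal languages, so that $|Z|<\Lambda$ by (4). Suppose that $q$ is followed by $\Lambda$ edges of $\pi$, and read their labels from both $q$ and $q'$. Until the two runs meet, the distinct states of $\pi$ lie in $Z$. So the runs do meet, and their first meeting state $y$ is entered by two edges of $E$. The pair is thus close. If $q'\in H_0$, this puts $q$ in $X$, a contradiction.

Now suppose that $q'$ lies after $q$ on $\pi$ and is also followed by $\Lambda$ edges. Reading the labels of those edges gives, in the same way, a state $y'$ after $q'$ on $\pi$ that is entered by two edges of $E$. If $y\ne y'$, each contributes at least $1$ to the surplus. If $y=y'$, then $q'$ lies strictly between $q$ and $y$. The edge of $\pi$ that enters $q'$ then belongs to $E$, so $q'$ and $y$ each contribute at least $1$. In both cases the pair is tangled, again a contradiction.

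*Item 1.* Consider a search that starts from at most two fixed states and adaptively reveals $O(\log N)$ transitions. A *collision* occurs when a newly revealed transition enters a state already seen. New targets are uniform, so for $j=1,2$ the probability of at least $j$ collisions is $O((\log^2N/N)^j)$.

We apply this to the search for $Z$, stopped if it finds $\Lambda$ states. A fixed pair is tangled only if there are two collisions. So the expected number of tangled pairs is $O(\log^4N)$.

Next fix words $u,u'$ of length at most $d$ and a state $v$. To examine the pair $(q(u),v)$ or the pair $(q(u),q(u'))$, first reveal the runs of these words and then search for $Z$. A close pair requires a collision, so it has probability $O(\log^2N/N)$.

There are $O(\log N)$ words of length at most $\omega$. So the expected number of states close to a state of $H_0$ is $O(\log^3N)$. Markov's inequality now gives $|X|\le\ln^5N$ whp. There are polylogarithmically many pairs $u,u'$, so whp no two states of $H$ are close.

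It remains to show that whp no state of $H$ belongs to a tangled pair. Being tangled does not depend on the initial state. By symmetry, we may therefore choose the initial state uniformly after the transitions and their values. Whp at most $\ln^5N$ states belong to tangled pairs. Each in-degree has distribution $\mathrm{Bin}(2N,1/N)$, so whp all in-degrees are at most $\ln N$. Then at most $(\ln N)^{d+6}=N^{o(1)}$ states can reach a member of a tangled pair within $d$ steps. Whp the initial state is not one of them. □

**Proof of Lemma 17.** *Choosing the level.* Condition on $H$ being a tree. Its transition values are distributed as the first $d$ levels of an infinite binary tree with independent uniform values. In the infinite tree, the cluster of the root along values at least $l$ is a branching process with offspring distribution $\mathrm{Bin}(2,p_l)$.

We use the following standard facts [2]. If $p_l\le1/2$, the cluster is almost surely finite. If $p_l>1/2$, it is finite with probability $((1-p_l)/p_l)^2$. On survival, the size of generation $i$ divided by $(2p_l)^i$ almost surely has a positive limit.

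The cluster at level $2$ is thus infinite with probability $1-(K-1)^{-2}$. On this event, let $l$ be the highest level with an infinite cluster. Almost surely $p_l>1/2$, so $l<K$, and the cluster at level $l+1$ is finite.

Put $\varphi=\lceil\ln^7N\rceil$, and choose $A$ large enough. With probability at least $1-(K-1)^{-2}-o(1)$, there is then a level $2\le l<K$ with $p_l>1/2$ such that, inside $H$,

- the cluster at level $l+1$ has depth less than $\omega$, and
- the cluster at level $l$ has a set $\Phi$ of $\varphi$ states at depth $d$.

The first property gives item 1. Condition on a tree $H$, with its transition values, that has both properties. The transitions leaving $\Phi$, and those leaving states outside $H$, are still unrevealed.

*Finding one long path.* Fix a set $X$ as in item 2. Choose constants $\gamma<1$ and $\alpha>0$ with $\theta=p_l\gamma(1-2\alpha)>1/2$. Independently *retain* each state outside $H$ with probability $\gamma$.

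Following the method of [11], run a depth-first search from the states of $\Phi$, one after another. A step reveals an unexamined transition of the state on top of the stack. The step *succeeds* if the value is at least $l$ and the target is unseen, outside $H\cup X$, and retained. The target is then pushed. A state on top of the stack is popped when both its transitions have been examined. For large $N$, each of the first $\alpha N$ steps succeeds with conditional probability at least $\theta$.

Let $Y_i$ be the number of successes minus the number of failures after $i$ steps. The states on the stack and the unused states of $\Phi$ have exactly $2\varphi+Y_i$ unexamined transitions. So the search continues while $Y_i>-2\varphi$, and its stack has at least $Y_i/2$ states.

While the search runs, $Y_i$ dominates a random walk that moves up with probability $\theta$. That walk ever reaches $-2\varphi$ with probability $((1-\theta)/\theta)^{2\varphi}$. By Hoeffding's inequality, at $i=\lfloor\alpha N\rfloor$ it is below $(\theta-\frac12)i$ with probability $e^{-\Omega(N)}$.

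Thus, for a constant $\beta>0$ and $J=\lfloor\beta N\rfloor$, the following holds except with probability $e^{-\Omega(\varphi)}$. There is a simple path of $G_l$ with $J$ edges that starts in $\Phi$ and whose other states are retained and lie outside $H\cup X$.

*Counting the paths.* By Markov's inequality, except with probability $2e^{-\Omega(\varphi)}$ over the automaton, such a path exists with probability at least $1/2$ over the retained set. A given path with $J$ edges has its last $J$ states retained with probability $\gamma^J$. So $G_l$ has at least $\gamma^{-J}/2$ simple paths with $J$ edges that start in $\Phi$ and then avoid $H\cup X$. Prepending the path in $H$ from $q_0$ gives the paths of item 2.

There are $e^{O(\log^6N)}$ choices of $X$, and $\varphi\ge\ln^7N$, so a union bound covers all of them. There are finitely many levels, so $\beta$ and $c'$ can be chosen to depend only on $K$. □
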